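# The Worst-Case Number of Source Classes for the Multiple-Access Channel with Correlated Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to constant factors, how many source classes message-dependent random coding needs on the worst two-user multiple-access channel. For almost every pair of correlated sources with alphabet sizes $d_1,d_2\ge2$, limiting user $\nu$ to $k$ classes lowers the type-dependent exponent by $\Theta(k^{-1/(d_\nu-1)})$ in the worst case. The constants depend on the source, and the channel depends on $k$. The lower bound on the loss holds for all codes with $k$ codeword compositions, random or not. If also $d_\nu\ge3$, there is one channel on which thresholds on the message probability lose a fixed amount, however many are used. For independent sources, in contrast, $k$ threshold classes always attain the fraction $k/(k+2)$ of the type-dependent exponent. Finally, for one binary source we construct channels on which that exponent is asymptotic to the reliability function, while any fixed number of classes attains a vanishing fraction of it.

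## I. Introduction

In point-to-point joint source-channel coding, Csiszár [2] improved on Gallager's exponent [1] by giving each source type its own codeword composition. Tauste Campo *et al.* [4] proved that two classes, separated by a threshold on the message probability, already attain Csiszár's exponent. For the multiple-access channel (MAC), type-dependent exponents were derived in [5] for independent sources and in [6] for correlated sources. Rezazadeh, Font-Segura, Martinez and Guillén i Fàbregas extended the two-class threshold construction to independent [7] and correlated [8] sources. In [9] they allowed more classes, cost constraints, and input distributions conditioned on the source symbol. To our knowledge, the loss caused by limiting the number of classes on the MAC has not been determined.

We show that the two-class theorem of [4] fails for the MAC by the largest possible order. For almost every source, coming within $\varepsilon$ of the type-dependent exponent on every channel takes $\Theta(\varepsilon^{-(d_\nu-1)})$ classes at user $\nu$ (Propositions 2 and 3). This is the number needed to describe the whole source type to accuracy $\varepsilon$. Correlation is responsible, since $O(1/\varepsilon)$ threshold classes suffice for independent sources on any alphabets (Proposition 4). Section III shows that the exponent of [8] can be as small as a constant times the square of the type-dependent exponent, and that this order is extremal.

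### A. System Model, Definitions and Notations

A memoryless source has distribution $P$ on $\mathcal U_1\times\mathcal U_2$, marginals $P_1,P_2$, and alphabet sizes $d_\nu=|\mathcal U_\nu|\ge2$. Encoder $\nu$ maps its length-$n$ message to a length-$n$ input of a discrete memoryless MAC $W(y|x_1,x_2)$. The decoder must recover both messages. A sequence of codes with error probabilities $\epsilon_n$ has exponent $\liminf -\frac1n\log\epsilon_n$. The reliability function $E^\star$ is the supremum of these exponents. Logarithms are natural.

The simplex of distributions on $\mathcal U_\nu$ is $\Delta_\nu$, its interior is $\Delta_\nu^\circ$, and $T_\nu$ is the space of zero-sum vectors on $\mathcal U_\nu$. The norm is $\ell_1$, balls are taken in the affine hull of $\Delta_\nu$, and gradients are linear functionals on $T_\nu$. A function is *analytic on a closed simplex*, or on a product of two, if it extends analytically to a neighborhood of each point, including boundary points.

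Error types are indexed by $\tau\in\{\{1\},\{2\},\{1,2\}\}$, written $1,2,12$. For a joint distribution $\pi$ with marginals $\pi_1,\pi_2$, put $H_\tau(\pi)=H_\pi(U_\tau|U_{\tau^c})$. Let $\lambda=\log(1/p_{\min})$, where $p_{\min}$ is the smallest positive entry of $P$. The letters $c,C$ denote positive constants that depend only on $P$ and may change from line to line.

## II. Joint Source-Channel Random Coding with Finitely Many Classes

For input distributions $Q_1,Q_2$, define

$$E_{0,\tau}(\rho,Q_1,Q_2)=-\log\sum_{x_{\tau^c},y}Q_{\tau^c}(x_{\tau^c})\Big(\sum_{x_\tau}Q_\tau(x_\tau)W(y|x_1,x_2)^{\frac1{1+\rho}}\Big)^{1+\rho},$$

and $E_{r,\tau}(R,Q_1,Q_2)=\max_{\rho\in[0,1]}\{E_{0,\tau}(\rho,Q_1,Q_2)-\rho R\}$. The latter is nonnegative, nonincreasing and 1-Lipschitz in $R$.

An *assignment* $\mathcal Q$ attaches an input distribution $Q_{\nu,s}$ to each $s\in\Delta_\nu$. Suppose the codeword of each message of type $s$ is drawn i.i.d. from $Q_{\nu,s}$. By [6] and [8, Lemmas 2 and 5], this achieves the exponent

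$$E(\mathcal Q)=\min_\tau\inf_\pi\Big\{D(\pi\|P)+E_{r,\tau}\big(H_\tau(\pi),Q_{1,\pi_1},Q_{2,\pi_2}\big)\Big\}.\tag{1}$$

Let $E_{k_1,k_2}$ be the supremum of (1) over assignments with at most $k_\nu$ distinct distributions at user $\nu$. Then $E_{1,1}$ is the i.i.d. exponent. The unrestricted supremum $E_\infty=E_{\infty,\infty}$ is the *type-dependent exponent*. In a *threshold assignment*, $Q_{\nu,s}$ depends only on which of finitely many intervals contains $\langle s,\log P_\nu\rangle$. The exponent of [8] uses two intervals per user and is at most $E_{2,2}$.

Our converse applies to a wider family of codes.

**Definition 1.** A sequence of codes *has $k$ classes at user $\nu$* if there are numbers $\zeta_n\to0$ and, for each $n$, stochastic matrices $V_1,\dots,V_k$ from $\mathcal U_\nu$ to $\mathcal X_\nu$ with the following property. For every type $s$, at least half of the messages of type $s$ have a codeword whose composition is within $\zeta_n$ of $sV_i$ for some $i$. The classes are *threshold classes* if $i$ is determined by which of $k$ fixed intervals contains $\langle s,\log P_\nu\rangle$.

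A codebook with at most $k$ compositions has $k$ classes, however they are allotted to the messages. With probability tending to one, so does a codebook from a $k$-class i.i.d. or constant-composition ensemble, with or without the conditioning on the source symbol used in [6], [9]. This is because the composition of each codeword concentrates exponentially fast. A converse under Definition 1 therefore also bounds the exponents of these ensembles.

### A. Source Exponent Function

Assume in this subsection that $P>0$. We restrict the source function of [8], at $\rho=1$, to a single pair of marginal types:

$$S_\tau(s,t)=\max_{\pi:\ \pi_1=s,\ \pi_2=t}\big\{H_\tau(\pi)-D(\pi\|P)\big\}.\tag{2}$$

Thus $S_1=S_{12}-H(t)$ and $S_2=S_{12}-H(s)$. Put $K(u,v)=\sqrt{P(u,v)}$. The next lemma collects facts on matrix scaling, obtained by the usual contraction and implicit-function arguments [10], [11]. We need them up to the boundary of the simplex.

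**Lemma 1.** For $(s,t)\in\Delta_1\times\Delta_2$, the equations

$$e^{-\alpha(u)}=\sum_vK(u,v)t(v)e^{\beta(v)},\qquad e^{-\beta(v)}=\sum_uK(u,v)s(u)e^{\alpha(u)}\tag{3}$$

have a unique solution $\alpha=\alpha_{s,t}$, $\beta=\beta_{s,t}$ with $\sum_v\beta(v)=0$. It is analytic on $\Delta_1\times\Delta_2$, and

$$S_{12}(s,t)=2H(s)+2H(t)-2\langle s,\alpha\rangle-2\langle t,\beta\rangle.\tag{4}$$

At interior points, $\nabla_1S_{12}=-2(\log s+\alpha)$ and $\nabla_2S_{12}=-2(\log t+\beta)$. For interior $(s,t)$, all $(s',t')$ and all $\tau$,

$$S_\tau(s',t')\le S_\tau(s,t)+\langle\nabla_1S_\tau(s,t),s'-s\rangle+\langle\nabla_2S_\tau(s,t),t'-t\rangle-\tfrac12\max\{\|s'-s\|,\|t'-t\|\}^2.\tag{5}$$

*Proof:* See Appendix A.

**Definition 2.** Let $w_1(u)=\sum_vK(u,v)$ and $w_2(v)=\sum_uK(u,v)$. The source $P$ is *generic* if

1. $P>0$, no two rows of $P$ are proportional, and no two columns are proportional;
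2. for $\nu=1,2$, no nonzero integer vector $j\in T_\nu$ satisfies $\langle j,\log w_\nu\rangle=0$.

These conditions exclude countably many zero sets of nonzero analytic functions, so almost every $P$ is generic. The source in the numerical example of [8] is generic.

The main step is a rigidity property. If the users replace their types by other points without lowering any $S_\tau$ by more than $\varepsilon$, then each type in a fixed ball moves by only $O(\varepsilon)$.

**Proposition 1.** For generic $P$, there are finite sets $F_\nu\subset\Delta_\nu^\circ$, a closed ball $O\subset\Delta_1^\circ$ of positive radius, and a constant $C_0$ with the following property. Let $s_0\in O$ and $\varepsilon>0$. Attach a random point $M_s\in\Delta_1$ to each $s\in F_1\cup\{s_0\}$, and a random point $M'_t\in\Delta_2$ to each $t\in F_2$. Suppose that for all these $s,t$ and all $\tau$, some coupling of $M_s$ and $M'_t$ satisfies

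$$\mathbb E\,S_\tau(M_s,M'_t)\ge S_\tau(s,t)-\varepsilon.\tag{6}$$

Then $\|\mathbb EM_{s_0}-s_0\|\le C_0\varepsilon$ and $\mathbb E\|M_{s_0}-s_0\|^2\le C_0\varepsilon$.

*Proof:* See Appendix B.

The proof borrows an idea from the rigidity theory of tensegrities [12], [13]: a positive equilibrium stress, obtained by optimizing an energy, turns one-sided constraints into two-sided ones.

### B. Error Exponent Analysis

Quantizing the type limits the loss uniformly over channels.

**Proposition 2.** Let $P>0$. For every MAC and all $k_1,k_2\in\{1,2,\dots,\infty\}$,

$$E_{k_1,k_2}\ge E_\infty-C\max_\nu k_\nu^{-1/(d_\nu-1)}.$$

*Proof:* See Appendix C.

Our main result is that this order cannot be improved.

**Proposition 3.** Let $P$ be generic. There are $c,C>0$ such that the following hold for $\nu=1,2$, with no restriction on the other user.

**(a)** For every $k\ge1$, there is a MAC on which every sequence of codes with $k$ classes at user $\nu$ has exponent at most $E_\infty-c\,k^{-1/(d_\nu-1)}$.

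**(b)** For every $k\ge1$, there is a MAC with $E_\infty\le C$ on which every assignment with at most $k$ distributions at user $\nu$ has $E(\mathcal Q)\le E_\infty-c\,k^{-1/(d_\nu-1)}$.

**(c)** If $d_\nu\ge3$, there is one MAC on which every sequence of codes with finitely many threshold classes at user $\nu$ has exponent at most $E_\infty-c$.

*Proof:* See Appendix D.

For generic sources, Propositions 2 and 3 give

$$\sup_W\big(E_\infty-E_{k_1,k_2}\big)=\Theta\Big(k_1^{-\frac1{d_1-1}}+k_2^{-\frac1{d_2-1}}\Big).$$

The channels in (a) and (b) have alphabets that grow with $k$, and we do not claim this rate for a fixed channel. In (a), the exponent $E_\infty$ also grows with $k$. Part (b) keeps it bounded, so for the exponent (1) the worst-case *relative* loss is also at least of order $k^{-1/(d_\nu-1)}$.

For independent sources, the power of $k$ does not deteriorate with the alphabet sizes.

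**Proposition 4.** Let $P=P_1\times P_2$. For every MAC, the supremum of (1) over threshold assignments with $k$ classes per user is at least

$$\max\Big\{\frac{k}{k+2}E_\infty,\ E_\infty-\frac{2\lambda}k\Big\}.$$

*Proof:* See Appendix E. The argument is in the spirit of the factor-two comparison of joint and separate coding in [3].

## III. A Binary Example

For correlated sources, no fixed number of classes guarantees a positive fraction of $E_\infty$. Consider the source

$$P(0,0)=\tfrac15,\qquad P(0,1)=P(1,1)=\tfrac25,\qquad P(1,0)=0.\tag{7}$$

Raising the frequency of $U_2=1$ increases $H(U_1|U_2)$ and decreases $H(U_1,U_2)$, both to first order. The channels below let user 2 trade one rate constraint against the other, and a good code must track that frequency closely.

**Proposition 5.**

**(a)** For every source and every MAC, $E_\infty\le E_{1,1}+\lambda\sqrt{E_{1,1}/2}$.

**(b)** For the source (7) and all small $\delta>0$, there is a MAC such that $E_\infty$ and $E^\star$ both equal $(\frac{25}8+o(1))\delta^2$ as $\delta\to0$. On this MAC, for every $k$, every sequence of codes with $k$ classes at user 2 has exponent at most $Ck^2\delta^4$.

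*Proof:* See Appendix F.

On these channels the exponent of [8] is $O((E^\star)^2)$, while $E_\infty$ is asymptotically optimal. By (a), for a fixed source and small exponents, adding classes in (1) never gains more than this square root.

## Appendix A: Proof of Lemma 1

Substituting the first equation of (3) into the second gives an equation $\beta=\Psi(\beta)$. The map $\Psi$ commutes with adding constants. Its Jacobian is a product $A'A$ of two stochastic matrices, where $A(u,\cdot)$ is proportional to $K(u,\cdot)\,t\,e^\beta$.

Every row of $A$ dominates $\kappa=\min K/\max K$ times the probability vector proportional to $te^\beta$. Hence $\Psi$ contracts the seminorm $\max\beta-\min\beta$ by the factor $1-\kappa$. It therefore has a unique fixed point modulo constants. The identity $\sum_vt(v)e^{\beta(v)-\Psi(\beta)(v)}=1$ shows that this is a true fixed point. The sums in (3) are positive even on the boundary, so the analytic implicit function theorem applies at every point of $\Delta_1\times\Delta_2$.

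Let $\pi(u,v)=s(u)t(v)K(u,v)e^{\alpha(u)+\beta(v)}$, which has marginals $s,t$. For any $\pi'\ll\pi$ with marginals $s',t'$,

$$H(\pi')-D(\pi'\|P)=-2D(\pi'\|\pi)-2\langle s',\log s+\alpha\rangle-2\langle t',\log t+\beta\rangle.$$

Taking $(s',t')=(s,t)$ proves (4) and shows that $\pi$ attains (2).

Now let $(s,t)$ be interior, and let $\pi'$ be optimal for $(s',t')$. The identity writes $S_{12}(s',t')$ as an affine function minus $2D(\pi'\|\pi)$. This affine majorant touches $S_{12}$ at $(s,t)$, which identifies the gradients. Subtracting $H(s')$ or $H(t')$ adds $D(s'\|s)$ or $D(t'\|t)$ to the remainder, and each of these is at most $D(\pi'\|\pi)$. So for every $\tau$ the remainder is at most $-D(\pi'\|\pi)$. Pinsker's inequality gives (5). ∎

## Appendix B: Proof of Proposition 1

By (4), a positive combination of functions $S_\tau$ is, in each of its arguments, a positive multiple of the entropy plus a Lipschitz function. Its maximizers are therefore interior. Steps 1 and 2 also hold with the users interchanged.

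**Step 1: separating sets.** Let $\Gamma_\nu$ be the curve of distributions proportional to $w_\nu^\theta$, for $1\le\theta\le2$. Fix $s\in\Delta_1$ and $z\in T_1\setminus\{0\}$, and put $\varphi(t)=\langle z,\alpha_{s,t}\rangle$. We claim that $\varphi$ is constant neither on a nonempty open set nor on $\Gamma_2$.

Suppose $\varphi$ is constant on an open set, and hence on $\Delta_2$. Given a positive vector $b$ on $\mathcal U_2$, put $\alpha(u)=-\log\sum_vK(u,v)b(v)$. Define $\beta$ by the second equation of (3), and put $t=be^{-\beta}$. Then $\sum_vt(v)=1$ and (3) holds. Since $z$ has zero sum, the normalization of $\alpha$ is irrelevant. It follows that $\sum_uz(u)\log\sum_vK(u,v)b(v)$ does not depend on $b$.

No two rows of $K$ are proportional, so some $b>0$ makes the numbers $r_u=\sum_vK(u,v)b(v)/w_1(u)$ distinct. Replacing $b$ by $b+\xi\mathbf 1$ and differentiating gives $\sum_uz(u)/(r_u+\xi)=0$ for all $\xi>0$. This forces $z=0$, a contradiction.

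Suppose next that $\varphi$ is constant on $\Gamma_2$. By analyticity it is constant along the curve for all real $\theta$. Let $v_0$ maximize $w_2$, and use the coordinates $\xi_v=t(v)/t(v_0)$, $v\ne v_0$, near the vertex $v_0$. There $\varphi$ is a convergent power series in $\xi$. On the curve, $\xi_v=e^{-\theta\gamma_v}$ with $\gamma_v=\log(w_2(v_0)/w_2(v))$.

By genericity, the $\gamma_v$ are positive and rationally independent. Distinct monomials thus decay at distinct rates as $\theta\to\infty$, and only finitely many rates lie below any bound. If some nonconstant monomial had a nonzero coefficient, the slowest one could not be cancelled. So $\varphi$ is constant near the vertex, which we have excluded. This proves the claim.

Call a finite set $G\subset\Delta_2^\circ$ *separating* if $\varphi$ is nonconstant on $G$ for every $s\in\Delta_1$ and every nonzero $z\in T_1$. The set $\Delta_1\times\{z\in T_1:\|z\|=1\}$ is compact. Hence $\Gamma_2$ and every ball in $\Delta_2^\circ$ contain separating sets, and small perturbations of separating sets are separating.

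**Step 2: the ball of a separating set.** Let $G$ be separating, and let $s^*$ maximize $\sum_{t\in G}S_{12}(\cdot,t)$. For $z\ne0$, the numbers $\langle\nabla_1S_{12}(s^*,t),z\rangle$, $t\in G$, sum to zero and are not all equal. One of them is therefore negative. By compactness and continuity, there are $c>0$ and a closed ball $O(G)\subset\Delta_1^\circ$ around $s^*$ such that

$$\min_{t\in G}\langle\nabla_1S_{12}(s,t),z\rangle\le-c\|z\|\qquad\text{for all }s\in O(G),\ z\in T_1.\tag{8}$$

In particular, zero lies in the convex hull of these gradients. By (5), every $s\in O(G)$ is then the unique maximizer of $\sum_{t\in G}\mu_tS_{12}(\cdot,t)$ for some probability vector $\mu$.

**Step 3: a homogeneous system with only the zero solution.** Choose separating sets $G_\nu\subset\Gamma_\nu$, and put $O_1=O(G_2)$ and $O_2=O(G_1)$. For vectors $f(s)\in T_1$ and $g(t)\in T_2$, let

$$L_\tau(s,t)=\langle\nabla_1S_\tau(s,t),f(s)\rangle+\langle\nabla_2S_\tau(s,t),g(t)\rangle.$$

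The three equations $L_\tau(s,t)=0$ are equivalent to

$$\langle\log s,f(s)\rangle=0,\qquad\langle\log t,g(t)\rangle=0,\qquad\langle\alpha_{s,t},f(s)\rangle+\langle\beta_{s,t},g(t)\rangle=0.\tag{9}$$

We claim that there are separating sets $A_\nu\subset O_\nu$ such that (9), imposed on $A_1\times A_2$, has only the zero solution.

Fix separating sets $A_\nu^0\subset O_\nu$. For every $s$ in the closed simplex, the linear map $\Lambda_s:z\mapsto(\langle\alpha_{s,t},z\rangle)_{t\in A_2^0}$ is injective on $T_1$. So any solution on a product set containing $A_1^0\times A_2^0$ satisfies

$$f(s)=-(\Lambda_s^{\mathsf T}\Lambda_s)^{-1}\Lambda_s^{\mathsf T}\big(\langle\beta_{s,t},g(t)\rangle\big)_{t\in A_2^0},\tag{10}$$

and similarly for $g$. A solution is thus determined by its values on $A_1^0$ and $A_2^0$.

Among finite sets with $A_\nu^0\subset A_\nu\subset O_\nu$, choose a pair whose solution space has the least dimension. Restriction from any larger finite pair is injective, and hence bijective. Every solution on $A_1\times A_2$ therefore extends to $O_1\times O_2$.

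Formula (10) now extends $f$ analytically to the closed simplex $\Delta_1$. By analytic continuation, $\sum_uf_u(s)\log s(u)=0$ throughout $\Delta_1^\circ$. Fix $u$ and a distribution $s^0$ that vanishes exactly at $u$. Let $s^\xi=(1-\xi)s^0+\xi e_u$, where $e_u$ is the point mass at $u$. For $0<\xi<1$,

$$f_u(s^\xi)\log\xi=-\sum_{u'\ne u}f_{u'}(s^\xi)\log\big((1-\xi)s^0(u')\big).$$

Both $f_u(s^\xi)$ and the right side are analytic at $\xi=0$, whereas $\log\xi$ is not meromorphic there. Hence $f_u(s^\xi)$ vanishes identically. These segments cover $\Delta_1^\circ$, so $f=0$. In the same way $g=0$, which proves the claim.

**Step 4: a positive stress.** For $1\le\theta\le2$, consider the nonnegative combination

$$\Phi=(2/\theta-1)S_{12}+(2-2/\theta)S_1.$$

By the log-sum inequality, $\max_s\Phi(s,t)=(2/\theta)H(t)+2\langle t,\log w_2\rangle$. So every maximizer of $\Phi$ has $t\propto w_2^\theta$. Let $\Phi_j$ be the combination that singles out the $j$th point of $G_2$. Define $\Phi'_j$ likewise for the $j$th point of $G_1$, with $S_2$ in place of $S_1$.

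By Step 2, the $i$th point of $A_1$ is the unique maximizer for some weights $\mu_{ij}$ on $G_2$. The $l$th point of $A_2$ is the unique maximizer for some weights $\mu'_{lj}$ on $G_1$. For $\eta>0$, maximize

$$\begin{aligned}&\sum_j\Phi_j(a_j,b_j)+\sum_j\Phi'_j(a'_j,b'_j)\\&\quad+\eta\sum_{i,j}\mu_{ij}S_{12}(s_i,b_j)+\eta\sum_{l,j}\mu'_{lj}S_{12}(a'_j,t_l)+\eta^2\sum_{i,l,\tau}S_\tau(s_i,t_l)\end{aligned}\tag{11}$$

over all $a_j,a'_j,s_i\in\Delta_1$ and $b_j,b'_j,t_l\in\Delta_2$, where $1\le i\le|A_1|$ and $1\le l\le|A_2|$.

As $\eta\to0$, the objective converges uniformly to its first line. Hence the maximizing $b_j$ and $a'_j$ converge to the points of $G_2$ and $G_1$. With the other variables fixed, $s_i$ maximizes $\sum_j\mu_{ij}S_{12}(\cdot,b_j)+O(\eta)$, so it converges to the $i$th point of $A_1$. Likewise $t_l$ converges to the $l$th point of $A_2$.

Fix $\eta$ so small that $G=\{t_l\}$ is separating and that (9) has only the zero solution on $\{s_i\}\times\{t_l\}$. Both conditions are open. Let $F_1$ and $F_2$ consist of all the maximizing points in $\Delta_1$ and $\Delta_2$, and let $O=O(G)$.

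Write (11) as $\sum_e\omega_eS_{\tau_e}(s_e,t_e)$ with $\omega_e\ge0$. The maximizer is interior, so the gradient in each variable vanishes. Pairing each gradient with the value of $f$ or $g$ at that point and summing gives

$$\sum_e\omega_eL_{\tau_e}(s_e,t_e)=0\qquad\text{for all }f,g.\tag{12}$$

**Step 5: conclusion.** Put $f(s)=\mathbb EM_s-s$ and $g(t)=\mathbb EM'_t-t$. By (5) and (6),

$$L_\tau(s,t)\ge-\varepsilon+\tfrac12\mathbb E\|M_s-s\|^2.\tag{13}$$

Every $L_{\tau_e}$ in (12) is thus at least $-\varepsilon$, so every one with positive weight is at most $C\varepsilon$. In particular, $|L_\tau(s_i,t_l)|\le C\varepsilon$ for all $i,l,\tau$. This finite linear system is injective, so $\|g(t)\|\le C\varepsilon$ for $t\in G$.

Finally, choose $t\in G$ attaining the minimum in (8) for $s=s_0$ and $z=f(s_0)$. Then (13) with $\tau=12$ yields

$$c\|f(s_0)\|+\tfrac12\mathbb E\|M_{s_0}-s_0\|^2\le\varepsilon+\langle\nabla_2S_{12}(s_0,t),g(t)\rangle\le C\varepsilon,$$

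uniformly in $s_0\in O$. ∎

## Appendix C: Proof of Proposition 2

Let $\varepsilon=\max_\nu k_\nu^{-1/(d_\nu-1)}$. Both $s$ and $H(s)$ are Lipschitz functions of $\sqrt s$, which ranges over part of a sphere of dimension $d_\nu-1$. We can therefore partition $\Delta_\nu$ into at most $k_\nu$ cells on which $s$ and $H(s)$ vary by at most $C\varepsilon$. For $k_\nu=\infty$ the cells are singletons. Pick a representative of each cell. Given an assignment $\mathcal Q$, let $\mathcal Q'$ use the representative's input distribution throughout the cell.

Let $\pi$ have marginals $s,t$ with representatives $s',t'$. There is a stochastic map that takes $s$ to $s'$ and changes the symbol with probability $\|s-s'\|/2$. There is a similar map for $t$. Applying the two maps independently turns $\pi$ into a distribution $\pi'$ with marginals $s',t'$ and $\|\pi-\pi'\|\le C\varepsilon$. By data processing, the mutual information satisfies $I(\pi')\le I(\pi)$. Now

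$$H_\tau(\pi)=\sum_{\nu\in\tau}H(\pi_\nu)-I(\pi),\qquad D(\pi\|P)=I(\pi)-H(\pi_1)-H(\pi_2)-\langle\pi,\log P\rangle.$$

Hence $H_\tau(\pi')\ge H_\tau(\pi)-C\varepsilon$ and $D(\pi'\|P)\le D(\pi\|P)+C\varepsilon$. The term of (1) for $(\mathcal Q',\pi)$ is therefore at least the term for $(\mathcal Q,\pi')$ minus $C\varepsilon$. This gives $E(\mathcal Q')\ge E(\mathcal Q)-C\varepsilon$. ∎

## Appendix D: Proof of Proposition 3

By symmetry take $\nu=1$. Let $0<\delta\le1$ and $\bar S=\max_{\tau,s,t}|S_\tau(s,t)|$. Choose finite sets of *modes* $\mathcal M_\nu\subset\Delta_\nu$ so fine that moving $s$ and $t$ to their nearest modes changes each $S_\tau$ by at most $\delta$.

In both channels below, an input is a pair $x_\nu=(m_\nu,z_\nu)\in\mathcal M_\nu\times\mathbb Z_q$, and we write $m=(m_1,m_2)$. The *nearest-mode assignment* sends the mode nearest to the source type together with a uniform $z_\nu$.

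**The channel for (a) and (c).** Put

$$B=\delta^{-1}\big(2\bar S+\log(8/\delta)\big)\log(d_1d_2),\qquad q=\lceil e^{B+\bar S}/\delta\rceil,\qquad p_\tau(m)=e^{-B-S_\tau(m)}.$$

Then $p_{12}\le p_\nu\le\frac12$ for $\nu=1,2$. The channel drops a random set $\sigma$ of users. This set equals $\{1,2\}$, $\{1\}$ or $\{2\}$ with probabilities $p_{12}$, $p_1-p_{12}$ and $p_2-p_{12}$, and is empty otherwise. Thus $\mathbb P[\sigma\supset\tau]=p_\tau(m)$. The output is

$$y=\Big(\sigma,\ \sum_{\nu\notin\sigma}z_\nu\bmod q\Big),$$

which lies in an alphabet of size $4q$.

For fixed modes and uniform $z_1,z_2$, direct evaluation gives

$$E_{0,\tau}(1)=-\log\big(p_\tau+(1-p_\tau)/q\big)\ge B+S_\tau(m)-\delta,$$

since $1/q\le\delta p_\tau$. By (1) and (2), the nearest-mode assignment shows that

$$E_\infty\ge B-2\delta.\tag{14}$$

**A converse for all codes.** Consider a sequence of codes with $k$ classes at user 1 and exponent $E$. Fix finitely many interior points $s\in\Delta_1^\circ$ and $t\in\Delta_2^\circ$, and for each of them fix types $s_n\to s$ or $t_n\to t$.

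For each $s$, a set $\mathcal A_n$ containing at least a fraction $1/(2k)$ of the messages of type $s_n$ has compositions within $\zeta_n$ of a single $s_nV_{i(s)}$. For each $t$, a set $\mathcal B_n$ containing at least a fraction $(n+1)^{-|\mathcal X_2|}$ of the messages of type $t_n$ has a single composition. Pass to a subsequence along which the indices $i(s)$ are constant and the matrices and compositions converge. Let $M_s$ and $M'_t$ be distributed as the modes under the limiting compositions. We claim that

$$E\le B+\max_{\text{couplings}}\mathbb E\,S_\tau(M_s,M'_t)-S_\tau(s,t)+\delta.\tag{15}$$

Let $\pi$ attain (2); it has full support by Appendix A. Lemma 2 in Appendix G provides sets $\Omega_n\subset\mathcal A_n\times\mathcal B_n$ of size at least $e^{nH(\pi)-o(n)}$ whose joint types tend uniformly to $\pi$. Fix $0<\eta<H_\tau(\pi)$, and let

$$\ell=\big\lfloor n(H_\tau(\pi)-\eta)/\log4q\big\rfloor\le n.$$

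Let $\mathcal G$ be the event that $\sigma\supset\tau$ in each of the first $n-\ell$ channel uses.

Given $\mathcal G$, the law of those $n-\ell$ outputs depends only on the message $\boldsymbol u_{\tau^c}$. For $\tau=12$ they are constant. For $\tau=1$, an output is $(\{1,2\},0)$ with probability $p_{12}/p_1=e^{-H(m_2)}$ and is $(\{1\},z_2)$ otherwise. The case $\tau=2$ is symmetric.

For each value of $\boldsymbol u_{\tau^c}$, the probabilities of correct decoding given $\mathcal G$ therefore sum over $\boldsymbol u_\tau$ to at most $(4q)^\ell$. In $\Omega_n$, the message $\boldsymbol u_{\tau^c}$ takes at most $e^{n(H(\pi)-H_\tau(\pi))+o(n)}$ values. So the average over $\Omega_n$ of the error probability given $\mathcal G$ tends to one.

Each pair in $\Omega_n$ has source probability $e^{-n(H(\pi)+D(\pi\|P))+o(n)}$. If its mode pairs are $m^{(1)},\dots,m^{(n)}$, then $\mathcal G$ has probability at least

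$$\exp\Big(-nB-\sum_{j=1}^nS_\tau(m^{(j)})+\ell(B-\bar S)\Big).$$

Every limit point of the joint compositions of the modes is a coupling of $M_s$ and $M'_t$. Multiplying these estimates and letting $\eta\to0$, we obtain

$$E\le D(\pi\|P)+B+\max_{\text{couplings}}\mathbb E\,S_\tau(M_s,M'_t)-H_\tau(\pi)\frac{B-\bar S}{\log4q}.$$

Since $B\le\log4q\le B+\bar S+\log(8/\delta)$, the last fraction is at least $1-\delta/\log(d_1d_2)$. This proves (15).

**Classes have small diameter.** Suppose $E\ge B-3\delta$. Apply (15) to the points of $F_1$, $F_2$ and any given finite subset of $O$. Then (6) holds with $\varepsilon=4\delta$, so Proposition 1 applies at each point of that subset.

Let $s,s'$ be two of these points with $i(s)=i(s')=i$. Let $\bar m_u$ be the mean mode under $V_i(\cdot|u)$, so that $\mathbb EM_s=\sum_us(u)\bar m_u$. By Jensen's inequality,

$$\sum_us(u)\|\bar m_u-s\|^2\le\mathbb E\|M_s-s\|^2\le4C_0\delta.$$

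Coordinates are bounded away from zero on $O$. So if $\delta$ is below a constant depending only on $P$, then $\|\bar m_u-s\|\le\frac12$ for all $u$. Hence

$$\|\mathbb EM_s-\mathbb EM_{s'}\|=\Big\|\sum_u\big(s(u)-s'(u)\big)(\bar m_u-s)\Big\|\le\tfrac12\|s-s'\|.$$

The two means are within $4C_0\delta$ of $s$ and $s'$, respectively. It follows that

$$\|s-s'\|\le16C_0\delta.\tag{16}$$

**Proof of (a).** Take $\delta=ck^{-1/(d_1-1)}$. For small enough $c$, the ball $O$ contains $k+1$ points at mutual distances greater than $16C_0\delta$. Two of them share an index, which contradicts (16). Thus $E<B-3\delta\le E_\infty-\delta$, by (14).

**Proof of (c).** Let $r$ be the radius of $O$, and fix a small $\delta<r/(16C_0)$. This choice does not depend on $k$. Since $d_1\ge3$, some nonzero $z\in T_1$ is orthogonal to $\log P_1$. Hence $O$ contains two points at distance $r$ with the same value of $\langle\cdot,\log P_1\rangle$. Either this statistic is constant on $\Delta_1$, or we can choose the common value to avoid the finitely many thresholds. In both cases the two points share an index, which contradicts (16). Again $E<E_\infty-\delta$.

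**Proof of (b).** Now put $B=\bar S+\log(d_1d_2)+1$. The output is $y=(z_1+N_1,z_2+N_2)\in\mathbb Z_q^2$, where $(N_1,N_2)$ is uniform on

$$\big\{(n_1,n_2):\ 0\le n_\nu<a_\nu(m_\nu),\ \ (n_1+n_2\bmod J)<j(m)\big\}.$$

Here $a_\nu\le q$ are multiples of $J$, and $1\le j\le J$. Thus $N_\nu$ is uniform on $a_\nu$ values, and given the other noise it is uniform on $a_\nu j/J$ values. Put

$$I_\tau(m)=\log\frac J{j(m)}+\sum_{\nu\in\tau}\log\frac q{a_\nu(m_\nu)}.$$

Choose the integers so that $\log(q/a_\nu)$ is within $\delta/3$ of $H(m_\nu)$, and $\log(J/j)$ is within $\delta/3$ of the positive number $B+S_{12}(m)-H(m_1)-H(m_2)$. Then $|I_\tau-B-S_\tau|\le\delta$, and $I_\tau\ge\log(d_1d_2)$.

For fixed modes and uniform $z_\nu$, we have $E_{0,\tau}(\rho)=\rho I_\tau(m)$, so (14) holds again. For arbitrary independent inputs,

$$E_{0,\tau}(\rho)\le\rho I(X_\tau;Y|X_{\tau^c})\le\rho\,\mathbb EI_\tau(m).$$

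The first inequality follows from [1, Thm. 5.6.3]. For the second, note that $H(Y|X_1,X_2)=\mathbb E\log(a_1a_2j/J)$. Moreover, $Y$ takes at most $q^2$ values, and at most $qa_\nu(m_\nu)$ values given $x_\nu$.

Let $M_s$ and $M'_t$ be the modes under $Q_{1,s}$ and $Q_{2,t}$. Since $I_\tau\ge H_\tau(\pi)$, inserting the optimizer of (2) into (1) gives (15) for $E=E(\mathcal Q)$. Taking $\tau=12$ and a maximizer $(s,t)$ of $S_{12}$ shows that $E_\infty\le B+1$. The argument for (a) now applies without change, with matrices $V_i$ whose rows are all equal. ∎

## Appendix E: Proof of Proposition 4

Fix an assignment $\mathcal Q$ and a number $w>0$. For each user and $1\le j\le k$, let $s_\nu^j$ maximize $H(s)$ subject to $D(s\|P_\nu)\le jw$, and let $h_j$ be the maximum. Recall that $-\langle s,\log P_\nu\rangle=H(s)+D(s\|P_\nu)$. Place $s$ in class $j$ when

$$h_{j-1}+(j-1)w<H(s)+D(s\|P_\nu)\le h_j+jw,$$

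omitting the lower bound for $j=1$ and the upper bound for $j=k$. Give class $j$ the input distribution that $\mathcal Q$ attaches to $s_\nu^j$. This defines a threshold assignment $\mathcal Q'$.

Suppose $s$ is in class $j$ and $D(s\|P_\nu)\le kw$. The lower bound implies $D(s\|P_\nu)\ge(j-1)w$. Also $H(s)\le h_j$. Otherwise $D(s\|P_\nu)>jw$, which violates the upper bound if $j<k$ and our supposition if $j=k$.

Let $\pi$ have marginals in classes $i$ and $j$. By independence, $D(\pi\|P)\ge D(\pi_1\|P_1)+D(\pi_2\|P_2)$. If either marginal divergence exceeds $kw$, so does the term of (1) for $\pi$. Otherwise, $\pi'=s_1^i\times s_2^j$ satisfies $H_\tau(\pi')\ge H_\tau(\pi)$ and $D(\pi'\|P)\le D(\pi\|P)+2w$. The term for $(\mathcal Q',\pi)$ is then at least $E(\mathcal Q)-2w$. Hence

$$E(\mathcal Q')\ge\min\{kw,\ E(\mathcal Q)-2w\}.$$

The choice $w=E(\mathcal Q)/(k+2)$ gives the first bound, which is trivial if $E(\mathcal Q)=0$. If $kw\ge\lambda$, no finite marginal divergence exceeds $kw$, and this gives the second bound. ∎

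## Appendix F: Proof of Proposition 5

**(a)** Given $\mathcal Q$, use $Q_{1,P_1}$ and $Q_{2,P_2}$ for all messages. Taking $\pi=P$ in (1) shows that these distributions satisfy $E_{r,\tau}(H_\tau(P))\ge E(\mathcal Q)$. For $\pi\ll P$, Pinsker's inequality gives

$$H_\tau(\pi)\le-\mathbb E_\pi\log P(U_\tau|U_{\tau^c})\le H_\tau(P)+\lambda\sqrt{D(\pi\|P)/2}.$$

At a pair $(\pi,\tau)$ minimizing (1) for the constant assignment, both $D(\pi\|P)$ and $E_{r,\tau}(H_\tau(\pi))$ are at most $E_{1,1}$. Since $E_{r,\tau}$ is nonincreasing and 1-Lipschitz, $E(\mathcal Q)\le E_{1,1}+\lambda\sqrt{E_{1,1}/2}$.

**(b)** Let $\pi^\theta$ give $U_2=1$ probability $\frac45+\theta$, with the same law of $U_1$ given $U_2$ as in (7). Put $R_\tau(\theta)=H_\tau(\pi^\theta)$ and $D(\theta)=D(\pi^\theta\|P)$. Then

$$R_1(\theta)=R_1(0)+\theta\log2,\qquad R_{12}(\theta)=R_{12}(0)-\theta\log2-D(\theta).$$

Also $D(\theta)=\frac{25}8\theta^2+O(\theta^3)$ and $D(\theta)\le\frac{25}4\theta^2$. Among all $\pi\ll P$ with the same second marginal, $\pi^\theta$ maximizes $H_1$ and $H_{12}$ and minimizes the divergence.

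*The channel.* User 1 sends $z_1\in\mathbb Z_q$. User 2 sends $z_2\in\mathbb Z_q$ and a mode $m$ from a finite $\delta^2$-net of $[-\delta,\delta]$. The output is $(z_1+N_1,z_2+N_2)$, where the $N_\nu$ are independent and uniform on $a_\nu(m)$ values. Put $I_\nu=\log(q/a_\nu)$ and $I_{12}=I_1+I_2$. For small $\delta$, we can choose the integers so that

$$I_1(m)-R_1(0)-m\log2\quad\text{and}\quad I_{12}(m)-R_{12}(0)+m\log2$$

both lie in $[8\delta^2,9\delta^2]$.

*Achievability.* Use uniform $z_\nu$ and the mode nearest to $\theta=\pi_2(1)-\frac45$. Then $E_{r,\tau}(R)=[I_\tau(m)-R]^+$. We bound the terms of (1) in three cases.

- If $|\theta|>\delta$, the divergence is at least $\min\{D(\delta),D(-\delta)\}$.
- If $|\theta|\le\delta$ and $\tau\in\{1,12\}$, then $I_\tau(m)-H_\tau(\pi)\ge7\delta^2$.
- If $\tau=2$, note that $I_2=H(P_2)+O(\delta)$ and $H_2(P)<H(P_2)$. By continuity, these terms stay above a positive constant as $\delta\to0$.

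Hence $E^\star\ge E_\infty\ge(\frac{25}8+o(1))\delta^2$.

*Converse.* Let $\delta\le1/50$ and $|\theta|\le2\delta$, and suppose a sequence of codes has exponent $E>D(\theta)$. Take joint types $\pi_n\to\pi^\theta$ with $\pi_n\ll P$. Along a subsequence, take any fraction $e^{-o(n)}$ of user 2's messages of the corresponding type whose codeword compositions converge uniformly to one limit. Such sets exist because there are only polynomially many compositions. Let $M$ be the mode under this limit. Let $\Omega_n$ consist of the pairs of type $\pi_n$ whose second message is in the chosen set. By symmetry, $\Omega_n$ is the same fraction of its joint type class.

For fixed $\boldsymbol u_2$ with modes $m^{(j)}$, the probabilities of correct decoding sum over $\boldsymbol u_1$ to at most

$$\sum_{\boldsymbol y}\max_{\boldsymbol u_1}W^n(\boldsymbol y|\boldsymbol x_1(\boldsymbol u_1),\boldsymbol x_2(\boldsymbol u_2))\le\exp\sum_jI_1(m^{(j)}).$$

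In the same way, their sum over all of $\Omega_n$ is at most $\exp(n\mathbb EI_{12}(M)+o(n))$. If $\mathbb EI_\tau(M)<R_\tau(\theta)$ for $\tau=1$ or $\tau=12$, the error probability given $\Omega_n$ would tend to one, and so $E\le D(\theta)$. Both reverse inequalities therefore hold, and they give

$$|\mathbb EM-\theta|\le\frac{9\delta^2+D(\theta)}{\log2}<50\delta^2.\tag{17}$$

Since $M\le\delta$, inequality (17) fails for $\theta=\delta+50\delta^2$. Thus $E^\star\le D(\delta+50\delta^2)=(\frac{25}8+o(1))\delta^2$.

Now let the codes have $k$ classes at user 2. Put $\theta_j=200j\delta^2$ for $0\le j\le k$. Suppose first that $\theta_k\le2\delta$ and $E>D(\theta_k)$. For each $\theta_j$, choose the set of messages within one class, along a common subsequence as in Appendix D. Two values $\theta\ne\theta'$ share a matrix $V_i$, so their mean modes differ by at most $2\delta|\theta-\theta'|\le|\theta-\theta'|/2$. By (17), $|\theta-\theta'|<200\delta^2$, a contradiction.

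So $E\le D(\theta_k)$ when $\theta_k\le2\delta$. When $\theta_k>2\delta$, we have $E\le E^\star\le D(2\delta)$. In both cases $E\le\frac{25}4\theta_k^2=Ck^2\delta^4$. ∎

## Appendix G

The following lemma lets Appendix D treat classes that are not unions of type classes.

**Lemma 2.** Let $\pi>0$ have marginals $s,t$, and let $s_n\to s$ and $t_n\to t$ be types. Let $\mathcal A_n$ and $\mathcal B_n$ each consist of a fraction $e^{-o(n)}$ of the sequences of type $s_n$ and $t_n$, respectively. Then there are sets $\Omega_n\subset\mathcal A_n\times\mathcal B_n$ with $|\Omega_n|\ge e^{nH(\pi)-o(n)}$ whose joint types tend uniformly to $\pi$.

*Proof:* The blowing-up lemma [14] states that if a set has probability $e^{-o(n)}$ under a product measure, then its Hamming neighborhood of some radius $o(n)$ has probability tending to one. Apply it to $\mathcal A_n$ under $s^n$ and to $\mathcal B_n$ under $t^n$.

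With probability tending to one, a pair drawn from $\pi^n$ then lies within distance $o(n)$ of $\mathcal A_n\times\mathcal B_n$ and has joint type within $n^{-1/4}$ of $\pi$. Each such pair has probability $e^{-nH(\pi)+o(n)}$, so there are at least $e^{nH(\pi)-o(n)}$ of them. Map each to a nearest pair of $\mathcal A_n\times\mathcal B_n$, and let $\Omega_n$ be the image. This map is at most $e^{o(n)}$-to-one and changes joint types by $o(1)$. ∎
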